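# Multiple optimality characterizes the Shewhart test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shewhart test solves Lorden's change detection problem under several different penalties for the detection delay. We ask which penalties have this property, and whether any other rule is optimum for more than one penalty. We show that the Shewhart test is optimum if and only if an explicit power series has nonnegative coefficients. This gives exact ranges of optimality for concave and quadratic penalties and for transient changes of random duration. For a change in a Gaussian mean, and more generally under an analyticity condition, we then prove that a rule which is optimum, with nonzero risk, for two inequivalent penalties must be the Shewhart test. Without analyticity, we prove that CUSUM is optimum only for the linear penalty unless it reduces to the Shewhart test. All results are nonasymptotic.

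## 1. Introduction

Let $\{\xi_t\}_{t>0}$ be independent observations with density $f_\infty$ up to and including an unknown changetime, and density $f_0$ afterwards. Write $\mathsf P_t,\mathsf E_t$ for probability and expectation when the changetime is $t$. Set $\mathscr F_t=\sigma\{\xi_1,\dots,\xi_t\}$ and $\ell_t=f_0(\xi_t)/f_\infty(\xi_t)$. We assume that the two laws are equivalent and that the cdf of $\ell_1$ is continuous and strictly increasing on $[0,\infty)$.

A *rule* is a stopping time $T\ge1$. To cover randomized rules, we let each $\xi_t$ include an independent uniform variable that is unaffected by the change.

Fix a false alarm period $\gamma>1$. The Shewhart test [13] is

$$
\mathcal S=\inf\{t>0:\ell_t\ge\nu\},\qquad \mathsf P_\infty(\ell_1\ge\nu)=1/\gamma .
$$

It satisfies $\mathsf E_\infty[\mathcal S]=\gamma$. At each post-change sample it continues with probability

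$$
p=\mathsf P_0(\ell_1<\nu)=\mathsf E_\infty[\ell_1\mathbf 1_{\{\ell_1<\nu\}}]<\min\{\nu,1\}.
$$

### 1.1. Criteria based on general delay penalties

A *penalty* is a nondecreasing, nonconstant function $\varphi$ on $\{1,2,\dots\}$, normalized by $\varphi(1)=0$. Two penalties are *equivalent* if they are proportional. Define

$$
\delta_k=\varphi(k+1)-\varphi(k),\qquad \Delta(z)=\sum_{k\ge1}\delta_kz^k .
$$

We require that the radius of convergence $\varrho$ of $\Delta$ be positive, and that $\Delta(\varrho)=\infty$ if $\varrho<1$. This admits all bounded, polynomial and exponential penalties.

On $\{T>t\}$, the conditional risk of a change at $t$ is

$$
R_t(T)=\mathsf E_t[\varphi(T-t)\mid\mathscr F_t]=\sum_{k\ge1}\delta_k\,\mathsf P_t(T>t+k\mid\mathscr F_t).
$$

The measures of Lorden [4] and Pollak [8] become

$$
\mathcal J_{\rm L}(T)=\sup_{t\ge0}\operatorname*{ess\,sup}_{\{T>t\}}R_t(T),\qquad
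\mathcal J_{\rm P}(T)=\sup_{t\ge0}\mathsf E_t[\varphi(T-t)\mid T>t],
$$

where times with $\mathsf P_\infty(T>t)=0$ are ignored. We call a rule *optimum for $\varphi$* if it solves

$$
\inf_T\mathcal J_{\rm L}(T)\quad\text{over all }T:\ \mathsf E_\infty[T]\ge\gamma. \tag{1.1}
$$

Detection probabilities are a special case. Suppose the change lasts for an independent random number $N\ge1$ of samples, and put $\delta_k=\mathsf P(N=k)$. Then $R_t(T)$ is the probability of failing to stop while the change is present. For $N\equiv m$ we obtain detection within a window of $m$ samples, an objective that goes back to Bojdecki [1].

### 1.2. Known optimality properties

For $c,h>0$ consider

$$
C_t=\max\{C_{t-1},1\}\,c\,\ell_t,\quad C_0=0;\qquad T_{c,h}=\inf\{t>0:C_t\ge h\}. \tag{1.2}
$$

With $\gamma=\mathsf E_\infty[T_{c,h}]$, this rule is optimum for $\delta_k=c^k$. The linear case $c=1$, where (1.2) is CUSUM, is due to Moustakides [6]; see also Ritov [12]. The case $c\ne1$ is due to Poor [10].

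Moustakides [7] observed that (1.2) reduces to $\mathcal S$ when $h\le1$. Thus $\mathcal S$ is optimum for $\delta_k=c^k$ whenever $\nu\le1/c$. He also proved that $\mathcal S$ is optimum for the window $m=1$ at every $\gamma$. Pollak and Krieger [9] had obtained the corresponding statement for $\mathcal J_{\rm P}$.

Other penalties have been harder to treat. Tartakovsky et al. [17] handle transients of geometric duration through Poor's rule, and Sokolov et al. [14] compare rules for more general durations. For windows $m\ge2$, Tajer and Heydari [16] solve an averaged problem exactly and the worst-case problems asymptotically. Dayanik [2] treats polynomial penalties in a Bayesian model.

The results of [7] show that a single rule can solve (1.1) for many penalties at once. This raises two questions that, to our knowledge, have not been considered. *For which penalties is the Shewhart test optimum? Can any other rule be optimum for two of them?* Sections 2 and 3 take these in turn.

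## 2. Penalties for which the Shewhart test is optimum

The risk of $\mathcal S$ is $\Delta(p)$ under both measures. The constant rule $\lceil\gamma\rceil$ has finite risk, so $\mathcal S$ can be optimum only if $\Delta(p)<\infty$. In that case set

$$
g_k=\sum_{j\ge1}\delta_{k+j}p^j,\qquad\text{so that}\qquad g_0=\Delta(p),\quad g_{k-1}=p(\delta_k+g_k). \tag{2.1}
$$

Define $W_0,W_1,\dots$ recursively by

$$
\sum_{k=0}^n g_k\nu^k\,W_{n-k}=1,\qquad n\ge0. \tag{2.2}
$$

Since $G(z):=\sum_k g_kz^k=p\{\Delta(p)-\Delta(z)\}/(p-z)$, an equivalent definition is

$$
\sum_{n\ge0}W_nz^n=\frac{p-\nu z}{p\,(1-z)\{\Delta(p)-\Delta(\nu z)\}} .
$$

### 2.1. Lorden's criterion

**Theorem 2.1.** *The Shewhart test is optimum for $\varphi$ if and only if $\Delta(p)<\infty$ and $W_n\ge0$ for all $n$. In that case it is the only optimum rule, up to null sets.*

*Proof.* See the Appendix.

The distributions enter this criterion only through $\nu$ and $p$. The proof attaches a Lagrange multiplier to every pre-change history. If $\mathcal S$ is to be optimum, these multipliers are forced, and $W_n$ is proportional to the multiplier after $n$ likelihood ratios just below the threshold.

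For most familiar penalties the criterion reduces to one inequality.

**Theorem 2.2.** *Suppose $\Delta(p)<\infty$.*

*i) Each of the following is sufficient for $\mathcal S$ to be optimum:*

$$
\nu\delta_{k+1}\le\delta_k\ \text{ for all }k\ge1;\qquad\qquad \Delta(\nu)\le(2\nu/p-1)\Delta(p).
$$

*ii) If $\mathcal S$ is optimum, then $\nu\le\varrho$ and*

$$
(\nu-p)\Delta(p)\le\nu p\,\delta_1. \tag{2.3}
$$

*iii) If all $\delta_k>0$ and $\delta_{k+1}/\delta_k$ is nondecreasing, then $\mathcal S$ is optimum if and only if $\nu\le\varrho$.*

*iv) Suppose $\{k:\delta_k>0\}$ is a finite or infinite initial segment of the positive integers, on which $\delta_{k+1}/\delta_k$ is nonincreasing. Then $\mathcal S$ is optimum if and only if (2.3) holds.*

*Proof.* See the Appendix.

Part iii) shows that the ranges $\nu\le1/c$ found in [7] are sharp. By i), when $\nu\le1$ the Shewhart test is optimum for *all concave penalties simultaneously*. An unbounded concave penalty, such as $\log n$, has $\varrho=1$, so its range is exactly $\nu\le1$.

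In the other direction, (2.3) fails whenever $\delta_1=0$. Hence $\mathcal S$ is never optimum for a window $m\ge2$.

**Example 1.** For $\varphi(n)=n^2-1$, part iv) gives the exact range

$$
\nu\le\frac{3-p}{5-3p}.
$$

For the change from $\mathcal N(0,1)$ to $\mathcal N(6.1805,1)$ considered in [7], this covers false alarm periods up to about $760$. The range under the linear penalty ends at $1000$.

**Example 2.** Consider a transient change of random duration $N$. If $N-1$ is Poisson with mean $\lambda$, then $\mathcal S$ maximizes the worst-case detection probability exactly when

$$
\lambda\le\frac1p\log\frac{\nu}{\nu-p}.
$$

If $N=2$ with probability $\epsilon$ and $N=1$ otherwise, the condition is $\epsilon\le1/(1+\nu-p)$. For a Gaussian mean shift with $\gamma=1000$ we always have $\nu<118.5$. So, for every size of the shift, the optimality proved in [7] for $N\equiv1$ remains exact when $\epsilon\le0.0083$.

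### 2.2. Pollak's criterion

For $m=1$ the Lorden and Pollak problems have the same solution. None of the other optimality properties carries over.

**Theorem 2.3.** *The Shewhart test minimizes $\mathcal J_{\rm P}$ subject to $\mathsf E_\infty[T]\ge\gamma$ if and only if $\delta_k=0$ for all $k\ge2$.*

*Proof.* See the Appendix.

## 3. Rules with multiple optimality properties

We now fix an arbitrary rule and ask for how many penalties it can be optimum. We consider only problems with positive optimum risk. This excludes just the degenerate case $\varphi(\lceil\gamma\rceil)=0$, in which a constant rule incurs no penalty.

Our main result uses the following condition.

**(A)** The variable $\ell_1$ has an almost everywhere positive density on $(0,\infty)$, and $s\mapsto\mathsf E_0[f(s\ell_1)]$ is real analytic on $(0,\infty)$ for every bounded Borel function $f$.

Condition (A) holds whenever $\log\ell_1$ is, under $\mathsf P_0$, the sum of a nondegenerate Gaussian variable and an independent variable. Indeed, as a function of $\log s$, the expectation is then the convolution of a bounded function with a Gaussian density. In particular, (A) holds for every change in the mean of a Gaussian vector with fixed nonsingular covariance.

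**Theorem 3.1.** *Assume (A). If a rule $T$ is optimum, with positive risk, for two inequivalent penalties, then $T=\mathcal S$ almost surely.*

*Proof.* See the Appendix.

No structure is assumed for $T$, and the two penalties need not be related. Together with Theorem 2.1, this answers our questions completely under (A): two inequivalent penalties with positive optimum risk share an optimum rule if and only if both satisfy the criterion of Theorem 2.1.

**Example 3.** Consider a Gaussian mean shift. If $m<m'<\gamma$, no rule maximizes the worst-case detection probability for both windows $m$ and $m'$. A rule minimizing both the worst-case mean and the worst-case second moment of the delay exists if and only if $\nu\le(3-p)/(5-3p)$.

### 3.1. General likelihood ratios

Two statements of the same kind hold without (A).

**Theorem 3.2.** *i) Let $h>1$ and $\gamma=\mathsf E_\infty[T_{c,h}]$. If $T_{c,h}$ is optimum for $\varphi$, then $\delta_k$ is proportional to $c^k$.*

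*ii) Suppose $T$ is optimum, with positive risk, for infinitely many pairwise inequivalent penalties lying in a two-dimensional linear space. Then $T=\mathcal S$ almost surely.*

*Proof.* See the Appendix.

Thus CUSUM is optimum for every concave penalty when $h\le1$, and only for the linear penalty when $h>1$.

**Remark.** We do not know whether Theorem 3.1 holds without (A). The condition is used only in Lemma A.4.

## Appendix: Proofs

Write $L_s^t=\prod_{j=s+1}^t\ell_j$, with $L_t^t=1$. All our measures are equivalent on each $\mathscr F_t$, so "almost surely" is unambiguous there.

**Proof of Theorem 2.1, sufficiency.** Let $1/G(z)=\sum_kc_kz^k$, so that $W_n=\sum_{k\le n}c_k\nu^k$. Put $\tilde\ell_t=\min\{\ell_t,\nu\}$ and $\tilde\ell_0=0$, and let $\tilde L_s^t$ be the corresponding products. Define

$$
u_t=\sum_{k=0}^tc_k\tilde L_{t-k}^t .
$$

For the linear penalty and $\nu=1$, these are proportional to the weights $(1-\ell_t)^+$ used in [7].

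The variable $u_t$ is affine in each of $\tilde\ell_1,\dots,\tilde\ell_t$. At a vertex of $[0,\nu]^t$ it equals $W_n$, where $n$ is the length of the final run of coordinates equal to $\nu$. Hence $u_t\ge0$. The definition of $\{c_k\}$ gives

$$
\sum_{k=0}^tg_ku_{t-k}\tilde L_{t-k}^t=1, \tag{A.1}
$$

so also $u_t\le1/g_0$. Substituting $\delta_k=g_{k-1}/p-g_k$ and using (A.1) at times $t-1$ and $t$, we obtain

$$
\sum_{k=1}^t\delta_ku_{t-k}\tilde L_{t-k}^t=\frac{\tilde\ell_t}{p}-1+g_0u_t. \tag{A.2}
$$

This holds for $t=0$ as well.

Let $T$ satisfy $\mathcal J_{\rm L}(T)\le g_0$ and $\gamma\le\mathsf E_\infty[T]<\infty$. A change of measure, the inequality $L\ge\tilde L$ and (A.2) give

$$
\begin{aligned}
g_0\,\mathsf E_\infty\Big[\sum_{t<T}u_t\Big]
&\ge\mathsf E_\infty\Big[\sum_{t<T}u_tR_t(T)\Big]
\ge\sum_{t\ge0}\sum_{k\ge1}\delta_k\mathsf E_\infty\big[u_t\tilde L_t^{t+k}\mathbf 1_{\{T>t+k\}}\big]\\
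&=\mathsf E_\infty\Big[\sum_{t<T}\Big(\frac{\tilde\ell_t}{p}-1+g_0u_t\Big)\Big].
\end{aligned}
$$

All terms are finite, so $\mathsf E_\infty[\sum_{t<T}\tilde\ell_t]\le p\,\mathsf E_\infty[T]$. By Wald's identity, $\mathsf E_\infty[\sum_{t\le T}\tilde\ell_t]=(p+\nu/\gamma)\mathsf E_\infty[T]$. Subtracting,

$$
\nu\ge\mathsf E_\infty[\tilde\ell_T]\ge\frac{\nu}{\gamma}\,\mathsf E_\infty[T]\ge\nu .
$$

Therefore $\mathsf E_\infty[T]=\gamma$ and $\ell_T\ge\nu$ almost surely. The latter implies $T\ge\mathcal S$, and equality of the means gives $T=\mathcal S$.

A rule with $\mathcal J_{\rm L}(T)\le g_0$ cannot have $\mathsf E_\infty[T]=\infty$. Otherwise $\min\{T,M\}$ would, for large $M$, have risk at most $g_0$ and a finite mean exceeding $\gamma$, which we have just excluded. This proves sufficiency and uniqueness. ∎

**Multipliers of an optimum rule.** The remaining proofs need necessary conditions for optimality. We fix the risk and maximize the false alarm period, as Tajer [15] does for Pollak's problem. We use accumulated multipliers as state variables, an idea familiar from the recursive contracts of Marcet and Marimon [5].

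First, a simple observation. Suppose a rule is additionally stopped at each step with an independent probability $\epsilon$. Each of its two risks is then at most $1-\epsilon$ times the original, while its false alarm period tends to the original as $\epsilon\to0$. Consequently:

(K) *If the optimum risk $r$ is positive, no rule with risk at most $r$ has false alarm period greater than $\gamma$.*

Let $T$ be optimum with positive risk, and scale $\varphi$ so that $\mathcal J_{\rm L}(T)=1$. Put $\mathcal K=\{U:\mathcal J_{\rm L}(U)\le1\}$. By (K),

$$
\mathsf E_\infty[T]=\gamma=\max_{U\in\mathcal K}\mathsf E_\infty[U].
$$

We have $\varphi(\infty)>1$, since for bounded $\varphi$ the optimum risk is at most $\Delta(p)<\varphi(\infty)$. Our growth condition therefore provides $q<1$ with $1<\Delta(q)<\infty$.

Let $\pi_k(U)=\mathsf P_0(U>k)$. For $U\in\mathcal K$, integrating $R_t(U)\le1$ over $\{U>t\}$ under $\mathsf P_0$ gives

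$$
\pi_t(U)\ge\sum_{k\ge1}\delta_k\pi_{t+k}(U). \tag{A.3}
$$

Equality holds exactly when $R_t(U)=1$ almost surely on $\{U>t\}$. We then say that $U$ is *tight at $t$*.

Choose $M$ with $\sum_{k\le M}\delta_kq^k>1$. By (A.3), for each $t$ there is $1\le k\le M$ with $\pi_{t+k}\le q^k\pi_t$. Iterating, and using that $\pi_t$ is nonincreasing, we get

$$
\pi_t(U)\le q^{t-M},\qquad U\in\mathcal K. \tag{A.4}
$$

Set $\delta_0=0$. For finitely supported nonnegative $y=(y_1,y_2,\dots)$ define

$$
r_k(U)=\sum_{j\ge0}\delta_{k+j}\pi_j(U),\qquad
\Lambda_y(U)=\mathsf E_\infty[U]-\sum_{k\ge1}y_kr_k(U),\qquad
V(y)=\sup_{U\in\mathcal K}\Lambda_y(U).
$$

Note that $r_0(U)=R_0(U)$. By (A.4), each $r_k$ is bounded on $\mathcal K$. Thus $V$ is convex, it is Lipschitz in any fixed finite set of coordinates, and $V(0)=\gamma$.

Write $\langle\delta,y\rangle=\sum_k\delta_ky_k$. If $\langle\delta,y\rangle>0$, then $s\mapsto V(sy)$ is strictly decreasing. If $\langle\delta,y\rangle=0$, the rule $U\equiv1$ shows that $V(sy)\ge1$. In both cases this function has at most one zero, and the set where it is positive is an interval $[0,a)$ with $0<a\le\infty$.

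On $\{U>t\}$, let $U^{(t)}$ denote $U-t$ regarded as a rule for the future observations, with the first $t$ observations fixed. If $U\in\mathcal K$, then $U^{(t)}\in\mathcal K$ almost surely. Write $(w,y)=(w,y_1,y_2,\dots)$. From

$$
r_k(U)=\delta_k+\mathsf E_\infty\big[\ell_1\mathbf 1_{\{U>1\}}r_{k+1}(U^{(1)})\big]
$$

we obtain

$$
\Lambda_y(U)+w\{1-r_0(U)\}=1+w-\langle\delta,y\rangle+\mathsf E_\infty\big[\mathbf 1_{\{U>1\}}\Lambda_{\ell_1(w,y)}(U^{(1)})\big]. \tag{A.5}
$$

We claim that

$$
V(y)=\min_{w\ge0}\Big\{1+w-\langle\delta,y\rangle+\mathsf E_\infty\big[V(\ell_1(w,y))^+\big]\Big\}. \tag{A.6}
$$

Let $\mathcal K'$ consist of the rules with $R_t\le1$ for all $t\ge1$. The set $\{(r_0(U),\Lambda_y(U)):U\in\mathcal K'\}$ is bounded. It is convex, because we can randomize at time 1. It contains a point with first coordinate $0$, coming from $U\equiv1$. Separation in the plane therefore shows that $V(y)$ is the minimum over $w\ge0$ of the supremum over $\mathcal K'$ of the left side of (A.5).

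The expectation in (A.5) is at most the one in (A.6). This bound can be approached as follows. Partition the range of $\ell_1$ into short intervals and, on each interval, either stop or use one nearly optimal member of $\mathcal K$. The error is uniformly small because the $r_k$ are bounded on $\mathcal K$. This proves (A.6).

The expression minimized in (A.6) is continuous in $(w,y)$. Its minimizers lie in $[0,\gamma]$, since $V(y)\le\gamma-\langle\delta,y\rangle$. The smallest minimizer $w(y)$ is therefore lower semicontinuous, hence Borel. Define

$$
w_t=w(Y_t),\qquad Y_{t+1}=\ell_{t+1}(w_t,Y_t),\qquad V_t=V(Y_t).
$$

Let $T[y]=\inf\{t>0:V_t\le0\}$ when this recursion starts at $Y_0=y$. Unless stated otherwise we take $Y_0=0$. Then the $k$th coordinate of $Y_t$ is $w_{t-k}L_{t-k}^t$ for $k\le t$, and zero for $k>t$. Since $\ell_t$ has no atoms, $V_t\ne0$ almost surely. Also $w_0>0$, because $w_0=0$ would turn (A.6) into $\gamma=1+\gamma$.

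**Lemma A.1.** *a) $T=T[0]$ almost surely. Thus $T^{(t)}$ agrees almost surely with $T[Y_t]$.*

*b) Almost surely on $\{T>t\}$, we have $\Lambda_{Y_t}(T^{(t)})=V_t$ and $w_t\{1-R_t(T)\}=0$.*

*c) If $U_n\in\mathcal K$ and $\mathsf E_\infty[U_n]\to\gamma$, then $\pi_k(U_n)\to\pi_k(T)$ for each $k$.*

*Proof.* For $U\in\mathcal K$, put $D_t=V_t-\Lambda_{Y_t}(U^{(t)})\ge0$ on $\{U>t\}$. Subtracting (A.5) from (A.6) gives

$$
D_t=w_t\{1-R_t(U)\}+\mathsf E_\infty\big[V_{t+1}^+\mathbf 1_{\{U=t+1\}}+(V_{t+1}^-+D_{t+1})\mathbf 1_{\{U>t+1\}}\,\big|\,\mathscr F_t\big].
$$

Every term is nonnegative, and $D_0=\gamma-\mathsf E_\infty[U]$. For $U=T$ all terms vanish by induction, which proves a) and b).

For general $U$, iteration together with a) gives

$$
\mathsf E_\infty\big[|V_t|\,\mathbf 1_{\{\min\{U,T\}=t,\ U\ne T\}}\big]\le\gamma-\mathsf E_\infty[U].
$$

Since $|V_t|>0$ almost surely, the probability of this event tends to zero along $U_n$. By absolute continuity on $\mathscr F_t$, the same holds under $\mathsf P_0$. Summing over $t\le k$ proves c). ∎

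**Proof of Theorem 2.1, necessity.** Suppose $\mathcal S$ is optimum. Its risk is positive and finite, so Lemma A.1 applies with $T=\mathcal S$. Here $T^{(t)}=\mathcal S$ and $r_{k+1}(\mathcal S)=g_k/p$. By b), almost surely on $\{\mathcal S>t+1\}$,

$$
V_{t+1}=\gamma-\frac{\ell_{t+1}}p\sum_{k=0}^tg_kw_{t-k}L_{t-k}^t .
$$

By a), the continuous function $s\mapsto V(s(w_t,Y_t))$ changes sign at $\nu$. Letting $\ell_{t+1}\uparrow\nu$, we find

$$
\sum_{k=0}^tg_kw_{t-k}L_{t-k}^t=\frac{p\gamma}{\nu}\qquad\text{almost surely on }\{\mathcal S>t\}.
$$

This triangular system is (A.1) up to a constant factor. Hence $w_t=(p\gamma/\nu)u_t$, and so $u_t\ge0$ almost surely on $\{\mathcal S>t\}$. Letting $\ell_1,\dots,\ell_t\uparrow\nu$ gives $W_t\ge0$. ∎

**Proof of Theorem 2.2.** Put $a_k=g_k\nu^k$. Subtracting consecutive equations in (2.2) gives

$$
a_0W_n=\sum_{k=1}^n(a_{k-1}-a_k)W_{n-k},\qquad n\ge1.
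$$

Hence all $W_n\ge0$ if $\{a_k\}$ is nonincreasing. By (2.1), this holds under the first condition of i). The second condition says that $G(\nu)\le2g_0$, that is, $\sum_{k\ge1}a_k\le a_0$. Induction in (2.2) then gives $0\le a_0W_n\le1$.

For ii), nonnegativity in (2.2) implies $p\,\delta_{n+1}\nu^n\le a_n\le a_0$, so $\nu\le\varrho$. Moreover $W_1\ge0$ is equivalent to $a_1\le a_0$, which is (2.3) because $g_1=g_0/p-\delta_1$.

In iii), the ratios $\delta_{k+1}/\delta_k$ increase to $1/\varrho$. Thus $\nu\le\varrho$ implies the first condition of i).

In iv), the quantity $g_k/\delta_{k+1}=\sum_{j\ge1}p^j\delta_{k+j}/\delta_{k+1}$ is nonincreasing as long as $\delta_{k+1}>0$. So is $g_{k+1}/g_k=1/p-\delta_{k+1}/g_k$. Beyond that range $g_k=0$. Hence $a_1\le a_0$ makes the whole sequence $\{a_k\}$ nonincreasing. ∎

**Proof of Theorem 2.3.** If $\delta_k=0$ for $k\ge2$, the assertion is the known result for $m=1$; see [9] and [7, Theorem 2.3]. Otherwise $g_1>0$, and we may assume $g_0<\infty$.

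Consider the one-sample threshold test that continues with $\mathsf P_0$-probability $s$. Let $A(s)$ be its $\mathsf P_\infty$-probability of continuing. Then $A(p)=1-1/\gamma$ and $A'(p)=1/\nu$.

Choose a bounded $\chi=\chi(\ell_1)$ that vanishes for $\ell_1\ge\nu$ and satisfies $\mathsf E_\infty[\chi]=0$ and $\mathsf E_0[\chi]=-1$. A multiple of $(\ell_1-p/A(p))\mathbf 1_{\{\ell_1<\nu\}}$ will do. For small $\epsilon>0$, let $U$ use the threshold tests with

$$
s_1=p+\epsilon g_1/g_0,\qquad s_2=p+\epsilon\chi(\ell_1),\qquad s_t=p\quad(t\ge3).
$$

For changes at $t\ge2$ its Pollak risk is $g_0$. For $t=1$ it is $p(\delta_1+g_1)=g_0$, because $\mathsf E_\infty[\chi\mathbf 1_{\{U>1\}}]=0$. For $t=0$ it is

$$
\delta_1s_1+(s_1p-\epsilon)\frac{g_1}{p}=\frac{s_1g_0-\epsilon g_1}{p}=g_0 .
$$

On the other hand, $\mathsf P_\infty(U>2)=A(s_1)A(p)+o(\epsilon)$. Therefore

$$
\mathsf E_\infty[U]=1+A(s_1)+\gamma\,\mathsf P_\infty(U>2)=\gamma+\frac{\gamma g_1}{\nu g_0}\,\epsilon+o(\epsilon)>\gamma .
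$$

By (K), the Shewhart test does not minimize $\mathcal J_{\rm P}$. ∎

**Proof of Theorem 3.1.** We need three more lemmas. In each of them $T$ is optimum, and each penalty is scaled so that the risk of $T$ is 1.

**Lemma A.2.** *If $T$ is tight at infinitely many times, then $T=\mathcal S$ almost surely.*

*Proof.* We first show that a very small likelihood ratio nearly restarts the rule. Take values of $\xi_1$, outside the exceptional null sets, along which $\ell_1\to0$. Then $V_1\to\gamma$, so eventually $T>1$. The corresponding rules $U_n=T^{(1)}$ belong to $\mathcal K$, and Lemma A.1b) gives $\mathsf E_\infty[U_n]\ge V_1$. By Lemma A.1c),

$$
\pi_k(U_n)\to\pi_k(T)\qquad\text{for every }k. \tag{A.7}
$$

If $T$ is tight at $t+1$, the $U_n$ are tight at $t$. By (A.4) and (A.7), equality in (A.3) passes to the limit, so $T$ is tight at $t$. Thus $T$ is tight at all times. The same then holds almost surely for every $T^{(t)}$.

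We now use the discrete Lau–Rao–Shanbhag theorem ([3]; [11, Chapter 2]):

> Let $\pi_t,\delta_k\ge0$, with $\pi_0=1$ and $\gcd\{k:\delta_k>0\}=1$. If $\pi_t=\sum_{k\ge1}\delta_k\pi_{t+k}$ for all $t\ge0$, then $\pi_t=b^t$, where $b>0$ solves $\sum_k\delta_kb^k=1$.

In our case let $e=\gcd\{k:\delta_k>0\}$, and let $b<1$ solve $\Delta(b)=1$. Applying the theorem along multiples of $e$ gives

$$
\pi_e(T^{(t)})=b^e\qquad\text{almost surely on }\{T>t\},\quad t\ge0.
$$

Suppose $e\ge2$. For $t<e$ we have $\langle\delta,Y_t\rangle=0$, hence $V_t\ge1$. Thus $\pi_{e-1}(T)=1$. However,

$$
\mathsf E_0[\pi_{e-1}(T^{(1)})]=\pi_e(T)=b^e,\qquad \pi_{e-1}(T^{(1)})\ge\pi_e(T^{(1)})=b^e .
$$

So $\pi_{e-1}(T^{(1)})=b^e<1$ almost surely, contradicting (A.7).

Therefore $e=1$. By Lemma A.1a), at each step $T$ compares the new likelihood ratio with a threshold determined by the past. Its post-change probability of continuing is always $b$, so this threshold is constant. Since $\mathsf E_\infty[T]=\gamma$, the threshold is $\nu$. ∎

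Put $v_t=w_t/L_0^t$. Hats will denote the objects associated with a second penalty.

**Lemma A.3.** *If $T$ is optimum for $\varphi$ and $\hat\varphi$, then almost surely on $\{T>t\}$,*

$$
v_t-\sum_{k=1}^t\delta_kv_{t-k}=\hat v_t-\sum_{k=1}^t\hat\delta_k\hat v_{t-k}. \tag{A.8}
$$

*Consequently, on the same event,*

$$
\hat v_t=\sum_{k=0}^t\kappa_kv_{t-k},\qquad\text{where}\qquad \sum_{k\ge0}\kappa_kz^k=\frac{1-\Delta(z)}{1-\hat\Delta(z)} . \tag{A.9}
$$

*Proof.* Fix a history in $\{T>t\}$ outside a null set. The function $F(s)=V(s(w_t,Y_t))^+$ is convex and bounded.

By Lemma A.1, for almost every $\xi_{t+1}$ we know a supporting line of $F$ at $s=\ell_{t+1}$. It is the zero line if $T=t+1$, and the line $s\mapsto\Lambda_{s(w_t,Y_t)}(T^{(t+1)})$ otherwise. Its value at $s=0$ is $0$ or $\mathsf E_\infty[T^{(t+1)}]$, respectively. *This intercept depends only on the rule and not on the penalty.*

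A convex function is differentiable outside a countable set, and $\ell_{t+1}$ has no atoms and has full support. Hence

$$
F(s)-sF'(s)=\hat F(s)-s\hat F'(s)
$$

on a dense subset of $(0,\infty)$. With right derivatives, both sides are monotone, so they agree outside a countable set. The locally Lipschitz function $(F-\hat F)/s$ therefore has derivative zero almost everywhere, and is constant. Since $F$ and $\hat F$ are bounded, $F=\hat F$.

Thus $V_{t+1}^+=\hat V_{t+1}^+$ on $\{T>t\}$ for every $t$. Also $V_0=\hat V_0=\gamma$. On $\{T>t\}$, equation (A.6) reads

$$
w_t-\langle\delta,Y_t\rangle=V_t^+-1-\mathsf E_\infty[V_{t+1}^+\mid\mathscr F_t].
$$

The right side is the same for both penalties. Dividing by $L_0^t$ gives (A.8), and solving these equations at times $0,\dots,t$ gives (A.9). ∎

**Lemma A.4.** *Assume (A). Let $t\ge1$ and let $Z$ be $\mathscr F_{t-1}$-measurable. Then $v_t=0$ almost surely on $\{T>t,\ v_t=Z\}$.*

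*Proof.* Fix a history in $\{T>t-1\}$ outside a null set. Put $x=(w_{t-1},Y_{t-1})$ and $b=ZL_0^{t-1}$. The event in question occurs when $\ell_t$ belongs to

$$
B=\{s>0:V(sx)>0,\ w(sx)=bs\}.
$$

We may suppose that $B$ has positive Lebesgue measure, so that $b\ge0$. Put $x'=(b,x)$. If $\ell_t=s\in B$, then $Y_{t+1}=s\ell_{t+1}x'$.

For *every* $s>0$, define a rule $U_s$ as follows. It stops at time 1 if $V(s\ell_1x')\le0$, and otherwise continues with $T[s\ell_1x']$. For almost every $s\in B$ we have $T^{(t)}=U_s$.

Apply Lemma A.1 at time $t+1$ for one such nonexceptional $s$. Since $\ell_{t+1}$ has a positive density, for Lebesgue almost every $u$ with $V(ux')>0$ the rule $T[ux']$ belongs to $\mathcal K$ and attains $V(ux')$. It follows that for all $s>0$,

$$
U_s\in\mathcal K',\qquad \mathsf E_\infty[U_s]\ge1+\mathsf E_\infty[V(s\ell_1x')^+],\qquad R_0(U_s)=\mathsf E_0[f(s\ell_1)].
$$

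Here $f(u)=\mathbf 1_{\{V(ux')>0\}}\,r_1(T[ux'])$ is Borel and essentially bounded. By (A), $R_0(U_s)$ is analytic in $s$.

This function is not identically 1. Otherwise every $U_s$ would belong to $\mathcal K$, whereas the lower bound on $\mathsf E_\infty[U_s]$ tends to $1+\gamma$ as $s\to0$. Hence $R_0(U_s)=1$ for only countably many $s$. So $R_t(T)\ne1$ for almost every $\ell_t\in B$, and Lemma A.1b) gives $w_t=0$ there. ∎

We can now prove the theorem. Let $d$ be the first index with $\delta_d\ne\hat\delta_d$. In (A.9) we have $\kappa_0=1$, $\kappa_k=0$ for $0<k<d$, and $\kappa_d=\hat\delta_d-\delta_d\ne0$.

Let $N_t=\{T>t,\ v_t=0\}$, and take $t\ge d$. On $N_t$,

$$
\hat v_t=\sum_{k=d}^t\kappa_kv_{t-k},
$$

and the right side is $\mathscr F_{t-1}$-measurable. Lemma A.4 for $\hat\varphi$ shows that $\hat v_t=0$ almost surely on $N_t$. Therefore, on $N_t$,

$$
v_{t-d}=-\frac1{\kappa_d}\sum_{k=d+1}^t\kappa_kv_{t-k}.
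$$

If $t=d$, the right side is zero. If $t>d$, it is $\mathscr F_{t-d-1}$-measurable, and Lemma A.4 for $\varphi$ again gives $v_{t-d}=0$. In both cases $N_t\subset N_{t-d}$ up to a null set.

Since $v_0>0$, the event $N_0$ is empty. Hence $N_{jd}$ is null for every $j$. By Lemma A.1b), $T$ is tight at all multiples of $d$, and Lemma A.2 gives $T=\mathcal S$. ∎

**Proof of Theorem 3.2.** For i), the rule $T=T_{c,h}$ has $\pi_k(T)>0$ for all $k$, so its risk is positive under every penalty. By [6, 10] it is optimum for a penalty $\hat\varphi$ with $\hat\delta_k$ proportional to $c^k$. Scale both penalties to have risk 1.

Compare the recursion (1.2) started at $y\in(1,h)$ with the one started at $0$, on the same observations. The former never stops later. For each $k\ge1$, with positive probability it stops at time 1 while the latter survives past $k$. Hence, under both penalties, $R_t(T)<R_0(T)\le1$ on $\{T>t,\ C_t>1\}$. Lemma A.1b) gives $v_t=\hat v_t=0$ there.

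The event $\{1<C_j<h,\ j=1,\dots,t\}$ has positive probability. On it, (A.8) reduces to $\delta_tv_0=\hat\delta_t\hat v_0$. At time 0, (A.8) gives $v_0=\hat v_0>0$. Thus $\delta_t=\hat\delta_t$ for all $t$.

For ii), take countably many of the penalties and scale each to have risk 1. Since $w_0>0$, each satisfies $\sum_k\delta_k\pi_k(T)=1$. They therefore lie on a line. Write their generating functions as $\Delta+\theta H$, where $\theta$ ranges over a countably infinite set containing $0$, and $H(z)=H_dz^d+\cdots$ with $H_d\ne0$.

By (A.9), on $\{T>t\}$ the multiplier $v_t^\theta$ is the coefficient of $z^t$ in

$$
\Big(\sum_{k\le t}v_kz^k\Big)\sum_{i\ge0}\theta^i\Big(\frac{H(z)}{1-\Delta(z)}\Big)^i .
$$

For $t=jd$, this is a polynomial in $\theta$ of degree $j$ with leading coefficient $v_0H_d^j\ne0$. For almost every history it is thus nonzero at infinitely many of our values of $\theta$. Lemma A.1b) gives $R_t^\theta(T)=1$ at those values. Since $R_t^\theta(T)$ is affine in $\theta$, it equals 1 at $\theta=0$ as well. So $T$ is tight at all multiples of $d$ for the penalty with $\theta=0$, and Lemma A.2 completes the proof. ∎
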